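# Asymptotically Minimal Number of Channels for a Multi-Coset Sampler with Prescribed Noise Gain

Claude

*Autonomous unpublished manuscript*

***Abstract*—A multi-coset sampler (MCS) can determine $N$ unknown bands, each covering $d$ of its $L$ spectral rows, with $2Nd$ channels. This count ignores noise. We ask how many channels are needed if noise may be amplified by at most a factor $\kappa$. For fixed $N$ and prime $L$, the minimum over all delay patterns is**
$$(1+o(1))\,\frac{(2N-1)\log L}{d\,\log\cosh\big(d^{-1}\log\kappa\big)},$$
**and random delays attain it. This holds when $\kappa\to\infty$, $d=O(\log\kappa)$ and $d\log\kappa=o(\log L)$, with the further condition $3Nd\le\log\kappa$ if $N\ge2$. For fixed $d$ and $\omega>0$, $\kappa=L^{\omega}$ and large prime $L$, the minimum is $(2N-1)/\omega+O_N(d)$. The main tool is a peeling procedure that removes $r$ bands at once whenever the band positions have $r$ arithmetic degrees of freedom.**

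***Index Terms*—Multi-coset sampling, noise gain, partial Fourier matrix, Diophantine approximation.**

## I. Introduction

A wideband receiver often has to find a few narrow transmissions in a very large frequency range. The MCS does this with several slow converters that differ only in their delays [1], [2]. Every channel needs its own converter, so the number of channels is a basic measure of cost.

For $N$ unknown bands of width $B$, blind recovery needs a total rate of $2NB$ [2]. Column partitioning was used in [3] to approach this rate. Xiao, Wang and Lin [4] treated the case where a band is wider than the channel rate and occupies several consecutive rows of the signal matrix; see also [5]. Their noise guarantee assumes the restricted isometry property (RIP). It leaves open what noise level a given number of channels can support.

For a known support, the conditioning of sampling patterns has been studied in [6]–[9]. For an unknown support, two extremes are well understood. A fixed number of consecutive delays has noise gain of order $L^{2N-1}$ for $N$-sparse vectors, as in super-resolution [10]. Random delays give bounded gain for $s$-sparse vectors with $O(s\log^2 s\log L)$ channels [11]. We know of no published result that gives the optimal number of channels, with its leading constant, between these extremes.

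In this paper, we determine that number. There are two main ideas.

- **Progressions of bands:** For any delays, $2N$ equally spaced bands can be made to cancel to order $2N-1$ at the sampling instants. With a Chebyshev envelope, this gives the lower bound.
- **Block peeling:** Nazarov's proof of Turán's lemma removes one frequency at a time by a logarithmic derivative [12]. A union bound over all supports would charge $(2N-1)\log L$ for each of the $2N-1$ removals. We sort the supports by an arithmetic rank $r$, in the spirit of inverse Littlewood–Offord theory [13]. There are about $L^r$ supports of rank $r$, and a single derivative removes $r$ of their bands. Each band therefore costs $\log L$ only once.

We obtain i) a lower bound for all delays and ii) matching upper bounds for random delays, under the conditions in the abstract. The upper bounds concern total rates that are large multiples of $2NB$.

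## II. Preliminaries

We write $e(t)=\exp(2\pi\mathrm{i}t)$, and $\langle t\rangle$ for the distance from $t$ to the nearest integer. Logarithms are natural and $K:=2N$. The letter $C$ denotes constants that depend only on $N$. Put
$$\Phi_n(h):=n\log\cosh(h/n),\qquad \Phi_0(h):=h .$$
For $h\ge0$ we have $\Phi_n(h)\le h$, $0\le\partial_h\Phi_n\le1$ and $-\log2\le\partial_n\Phi_n\le0$. Moreover, $\Phi_n(h)\asymp h$ when $n=O(h)$.

Let $T$ be the Nyquist period. Channel $j$ of a $p$-channel MCS samples at the instants $(Ln+c_j)T$, at rate $f_s=1/(LT)$. The delays $c_j\in\{0,\dots,L-1\}$ are distinct. In the frequency domain [2], [4],
$$\mathbf Y=\mathbf A\mathbf X+\mathbf E,\qquad \mathbf A_{j,m}=e(c_jm/L),\quad 0\le m<L. \tag{1}$$
Each column of $\mathbf X$ lists the spectrum at the points $f+mf_s$ for one $f\in[0,f_s)$. Set $d:=\lceil B/f_s\rceil$, and call a set of at most $d$ consecutive indices a *block*. With $N$ bands of width at most $B$, every column of $\mathbf X$ is supported on $N$ blocks.

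We use the following published results. Let $f(s)=\sum_{l=1}^n b_le(n_ls)$ have distinct integer frequencies, and let $E\subset[0,1]$ have positive measure. For an absolute constant $a$,
$$\|\mathbf b\|_1\le (a/|E|)^{n-1}\sup\nolimits_E|f|, \tag{2}$$
$$\|\mathbf b\|_2\le 2e^{an(1-|E|)}\sup\nolimits_E|f|\quad\text{if } |E|\ge\tfrac13, \tag{3}$$
$$\int_0^1\log|f|\ge\log\|\mathbf b\|_1-(n-1)\log2 . \tag{4}$$
Inequalities (2) and (3) follow from Nazarov's theorems [12], [14], and (4) from Akhtari and Vaaler [15].

We also use the Vapnik–Chervonenkis inequality [16]. Suppose that a class of sets cuts out at most $\Pi$ subsets of any $2p$ points, and that $p\ge2/\eta^2$. For $p$ independent samples, all empirical frequencies are then within $\eta$ of their probabilities, except with probability $4\Pi e^{-\eta^2p/8}$. Finally, for $p\ge n$, any $2p$ real quadratic polynomials in $2n$ variables have at most $(Cp/n)^{2n}$ strict sign patterns [17].

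## III. The Noise Gain Model

**Definition 1.** *The noise gain of $\mathbf A$ is*
$$\kappa(\mathbf A):=\sup_{\mathbf v}\frac{\sqrt p\,\|\mathbf v\|_2}{\|\mathbf A\mathbf v\|_2},$$
*where $\mathbf v\neq0$ ranges over vectors supported on $K$ blocks. We denote by $p^*(L,d,\kappa)$ the least $p$ for which some delays give $\kappa(\mathbf A)\le\kappa$.*

This quantity governs recovery under the finest column partition of (1). Least squares over $N$-block supports, applied to each column, has error at most $2\kappa(\mathbf A)\|\mathbf E\|_F/\sqrt p$. Conversely, write $\mathbf v=\mathbf x-\mathbf x'$ with $N$-block vectors. The observation $\mathbf A(\mathbf x+\mathbf x')/2$ shows that no decoder can replace $2\kappa(\mathbf A)$ by less than $\kappa(\mathbf A)$.

Our first result holds for all delays. Its proof is in the Supplementary.

**Theorem 1.** *Let $L\ge Kd$. If $\kappa(\mathbf A)\le\kappa$, then*
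$$p\ge\frac{(K-1)\log\frac{L}{Kd}}{\Phi_{d-1}\big(\log\kappa+\frac12\log d+2K\big)+K}. \tag{5}$$
*If $p>d$, then also*
$$\kappa(\mathbf A)\ge \frac1{\sqrt d}\left(\frac1{2\pi}\Big\lfloor\Big(\frac L{Kd}\Big)^{1/(p-d)}\Big\rfloor\right)^{K-1}. \tag{6}$$

From now on, *random delays* are independent and uniform on $\mathbb Z_L$. We will have $p=O(\log L)$, so they are distinct with probability tending to one.

**Theorem 2.** *For each $N$ there is a constant $C_1$ with the following property. Fix $d$ and $p\ge2C_1d$, and let $L\to\infty$ through primes. With probability tending to one, random delays satisfy*
$$\kappa(\mathbf A)\le L^{(2N-1)/(p-C_1d)} .$$
*Consequently, for fixed $\omega>0$ and all large primes $L$,*
$$\frac{2N-1}\omega+d\le p^*(L,d,L^\omega)\le\frac{2N-1}\omega+2C_1d+1 .$$

The next theorem lets the number of rows per band grow.

**Theorem 3.** *Fix $N$. Consider a sequence of parameters with $L$ prime, $\kappa\to\infty$, $d=O(\log\kappa)$ and $d\log\kappa=o(\log L)$. If $N\ge2$, assume also that $3Nd\le\log\kappa$. Then*
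$$p^*(L,d,\kappa)=(1+o(1))\frac{(2N-1)\log L}{\Phi_d(\log\kappa)}. \tag{7}$$
*For each $\epsilon>0$, random delays with $\lceil(1+\epsilon)(2N-1)\log L/\Phi_d(\log\kappa)\rceil$ channels give $\kappa(\mathbf A)\le\kappa$ with probability tending to one.*

**Remark 1.** At the noiseless count $p=2Nd$, inequality (6) forces a gain of order at least $L^{1/d}$. For fixed $N$ and $d$, no delays keep the order-$2Nd$ RIP constant of $\mathbf A/\sqrt p$ away from one as $L$ grows.

**Remark 2.** The constant $2N-1$ reflects the Fourier structure. In a complex Gaussian $p\times Kd$ matrix of fixed size, a column lies within $t$ of the span of the others with probability $O(t^{2(p-Kd+1)})$. A union bound over $L^K$ supports shows that $N/\omega+O(Nd)$ Gaussian rows give gain $L^\omega$. As $\omega\to0$, the best MCS thus needs at least $2-1/N-o(1)$ times as many channels.

## IV. The Block Peeling Algorithm

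The algorithm is a proof device. It turns a vector that is nearly annihilated by $\mathbf A$ into one with a very special support. Throughout this section, the delays are random, $h\to\infty$ and $d=O(h)$. Also, $L$ is prime and $\log L\ge C_0h$ for a sufficiently large $C_0=C_0(N)$. All lemmas are proved in the Supplementary.

For $1\le k\le K$, a *$k$-block sum* is an expression
$$P(c)=\sum_{a=0}^{k-1}e(\xi_ac/L)\,u_a\big(e(c/L)\big),\qquad \xi_0=0,\quad \xi_a\in\mathbb Z_L,\quad\deg u_a<d .$$
Its frequencies lie in $\Omega(\xi):=\bigcup_a(\xi_a+\{0,\dots,d-1\})\subset\mathbb Z_L$. The norms $\|P\|_1$ and $\|P\|_2$ are those of its list of coefficients. The sum is *proper* if its nonzero coefficients belong to distinct frequencies. We measure its samples by
$$\mu(P):=\sum_{j=1}^p\log\big(1+|P(c_j)|\big).$$

**Definition 2.** *Let $H=\lceil e^{8h}\rceil$. A relation of $\xi$ is a vector $\mathbf m\in\mathbb Z^{k-1}$ with $\|\mathbf m\|_\infty\le KH$ such that $\sum_{a\ge1}m_a\xi_a$ is congruent modulo $L$ to an integer in $[-KH,KH]$. Let $V(\xi)\subset\mathbb R^{k-1}$ be the orthogonal complement of all relations. The rank of $\xi$ is $r(\xi):=\dim V(\xi)$.*

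**Lemma 1.**

*i) At most $e^{Ch}L^r$ tuples $\xi$ have rank $r$.*

*ii) For each $\theta\in V(\xi)$ there is $\nu\in\mathbb Z_L$ such that $\langle\nu/L\rangle$ and all $\langle\nu\xi_a/L-\theta_a\rangle$ are at most $\sqrt{K/H}$.*

*iii) If $r=r(\xi)\ge1$, some $\theta\in V(\xi)$ has $\|\theta\|_\infty\le r$ and has $r$ coordinates equal to one.*

For each $\xi$ of positive rank, fix a vector $\theta$ as in iii), independently of the delays. Put $\theta_0=0$. Let $P^\flat$ be obtained from $P$ by multiplying each $u_a$ by $\ell_a:=1-\theta_a$. This keeps $u_0$ and annihilates $r$ blocks, and $|\ell_a|\le K$ for all $a$.

---

**Algorithm 1: Block Peeling**

**Input:** a proper block sum $P$.

1. **while** $r(\xi)\ge1$ **do**
2. &emsp;**Replace** $P$ by $P^\flat$;
3. &emsp;**Delete** $r(\xi)$ blocks with $\theta_a=1$, and update $\xi$;
4. **end**

**Output:** a proper block sum $U$ of rank zero with the same $u_0$.

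---

The key estimate bounds the cost of one iteration.

**Lemma 2.** *With probability at least $1-e^{-h}$, every block sum of rank $r\ge1$ with $\|P\|_1\le e^{2h}$ satisfies*
$$\mu(P^\flat)\le\mu(P)+r\log L+C(dh+p\log h).$$

Suppose that this event holds and that $\kappa(\mathbf A)>e^h$. Then some $K$-block vector has $\|\mathbf v\|_2=e^h$ and $\|\mathbf A\mathbf v\|_2^2\le p$. Split it into at most $K$ disjoint blocks, and shift the indices cyclically so that the block of largest norm starts at zero. This gives a proper sum $P$ with $|P(c_j)|=|(\mathbf A\mathbf v)_j|$. By concavity, $\mu(P)\le p\log2$.

Run Algorithm 1 on $P$. Every iterate has $\ell_1$ norm at most $K^K\sqrt{Kd}\,e^h\le e^{2h}$. If the output $U$ has $k$ blocks, the ranks met along the way add up to at most $K-k$. Hence
$$\mu(U)\le(K-k)\log L+C(dh+p\log h), \tag{8}$$
$$e^h/\sqrt K\le\|U\|_2\le\|U\|_1\le e^{2h}. \tag{9}$$

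Call a proper sum of rank zero that satisfies (9) *terminal*. It remains to show that, with high probability, no terminal sum satisfies (8). By Lemma 1, terminal sums use only $e^{Ch}$ sets $\Omega(\xi)$. We need three more lemmas.

**Lemma 3.** *Let $U(c)=\sum_{m\in\Omega(\xi)}b_me(mc/L)$. There are distinct integers $n_m$, and a coupling of a uniform $c\in\mathbb Z_L$ with a uniform $s\in[0,1)$, such that $\tilde U(s):=\sum b_me(n_ms)$ satisfies*
$$|U(c)-\tilde U(s)|\le e^{-2h}\|\mathbf b\|_1 .$$
*For $k=1$ one can take $n_m=m$.*

**Lemma 4.** *Fix $\eta\in(0,1]$ and let $h$ be large. For a given $\xi$ and an integer $t\ge3Kd$, consider the event that some nonzero $U$ as in Lemma 3 has $|U(c_j)|\le e^{-\eta h}\|\mathbf b\|_2$ for at least $t$ indices $j$. Its probability is at most*
$$4^p\big(Ce^{-\eta h/(2Kd)}\big)^{t-3Kd}.$$

**Lemma 5.** *If $\deg u\le d$ and $\max_{|z|=1}|u(z)|\ge e^x$ with $x>0$, then*
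$$\int_0^1\log\big(1+|u(e(s))|\big)\,ds\ge\Phi_d(x).$$

*Proof of Theorem 2:* Define $h$ by $(p-C_1d)h=(K-1)\log L$. For large $C_1$, the condition $\log L\ge C_0h$ holds. Since $p$ is fixed, $p\log h=o(h)$.

First consider terminal sums with $k\ge2$. Apply Lemma 4 with $\eta=1/(4K)$ and $t=\lceil\eta p\rceil$. For large $C_1$ we have $t\ge6Kd$, and the total failure probability over all rank-zero tuples is
$$O\big(\exp(Ch-\eta^2ph/(4Kd))\big)\to0 .$$
Outside this event,
$$\mu(U)\ge(1-\eta)^2ph-O(1)\ge\Big(1-\frac1{2K}\Big)ph-O(1).$$
Since $K-2\le(1-\frac1{2K})(K-1)$, inequality (8) would give $ph\le(K-1)\log L+2Cdh+o(h)$. This is false if $C_1>2C$.

For $k=1$ there is only one tuple. Apply Lemma 4 with $\eta=1/p$ and $t=4Kd$. With probability tending to one, every such terminal sum has
$$\mu(U)\ge(p-4Kd-1)h-O(1).$$
This contradicts (8) if $C_1>C+4K+1$.

Thus $\kappa(\mathbf A)\le e^h$ with probability tending to one. Taking $p=\lceil(K-1)/\omega+2C_1d\rceil$ gives the upper bound on $p^*$. The lower bound follows from (6), because the gain is infinite when $p\le d$. ∎

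*Proof of Theorem 3:* Let $h=\log\kappa$. The denominator of (5) is $\Phi_d(h)+O(\log h)$, and $\Phi_d(h)\asymp h$. This gives the lower bound in (7).

For the upper bound, take $p$ as in the theorem. Then $ph\asymp\log L$ and $p/d\to\infty$, so (8) becomes
$$\mu(U)\le(K-k+o(1))\log L. \tag{10}$$
By passing to subsequences, we may assume that $d/h$ converges.

*Case 1: $d/h\to0$.* Apply Lemma 4 with a small fixed $\eta$ and $t=\lceil\eta p\rceil$. The total failure probability is at most
$$\exp\big(Ch+Cp-\eta^2ph/(4Kd)\big).$$
This tends to zero because $h/d$ and $p/d$ both tend to infinity. Hence every terminal sum has $\mu(U)\ge(1-\eta)^2ph-O(p)$. As $ph\ge(1+\epsilon)(K-1)\log L$, this contradicts (10) for small $\eta$.

*Case 2: $d/h$ has a positive limit.* Now $h=o(p)$. For a given $\xi$, consider the sets $\{c:|U(c)|>1\}$, where $U$ has frequencies in $\Omega(\xi)$. By scaling, these include all superlevel sets at positive levels.

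Each $|U(c)|^2-1$ is quadratic in at most $2Kd$ real variables. Shrinking $U$ slightly makes all signs strict without changing the set. The class therefore cuts out $e^{o(p)}$ subsets of any $2p$ points.

Apply the Vapnik–Chervonenkis inequality, with a union bound over the $e^{Ch}=e^{o(p)}$ tuples of rank zero. With probability tending to one, all these empirical frequencies are within $o(1)$ of their probabilities. Integrating over the levels of $\log(1+|U|)\in[0,3h]$ and using Lemma 3, we obtain for all terminal sums
$$\mu(U)\ge p\,I(U)-o(ph),\qquad I(U):=\int_0^1\log(1+|\tilde U|). \tag{11}$$

We bound $I(U)$ in three situations.

- If $k=1$, Lemma 5 and (9) give $I(U)\ge\Phi_d(h)-O(1)$.
- If $k\ge2$ and $N\ge2$, then (4) gives $I(U)\ge h-kd\log2-O(1)$. The assumption $h\ge\frac32Kd$ implies $(k-1)h\ge(K-1)kd\log2$ and $kd\log 2\le h/2$. Therefore
$$I(U)\ge\max\Big\{\frac{K-k}{K-1},\frac12\Big\}h-O(1).$$
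- If $k=K=2$, let $E=\{|\tilde U|\le e^{h/2}\}$. Either $|E|<\frac13$, or (3) shows that $1-|E|$ is at least a constant times $h/d$. In both cases $I(U)\ge\gamma h$ for some fixed $\gamma>0$.

In each situation, (11) yields
$$\mu(U)\ge\big((1+\epsilon)\max\{K-k,\gamma'\}-o(1)\big)\log L$$
for some fixed $\gamma'>0$. This contradicts (10). ∎

## V. Numerical Illustration

We evaluate the limit formula (7); no simulation is involved. Let $B=df_s$, so that the total rate is $pB/d$. In the table, channels are measured in units of $(2N-1)\log L/\log\kappa$. The total rate is measured in units of $2(2N-1)B\log L/\log^2\kappa$.

| $d/\log\kappa$ | 1/6 | 1/3 | 1/2 | 1 | 2 |
|---|---|---|---|---|---|
| Channels | 1.13 | 1.30 | 1.51 | 2.31 | 4.16 |
| Total rate | 3.39 | 1.95 | 1.51 | 1.15 | 1.04 |

Theorem 3 covers every column for $N=1$, and the first column for $N=2$. While $d\ll\log\kappa$, slower converters need almost no extra channels, so the total rate falls like $1/d$. For a single band, this saving is nearly exhausted once $d$ reaches $\log\kappa$.

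## VI. Conclusion

We have determined the asymptotically minimal number of MCS channels at a prescribed noise gain, for fixed $N$, prime $L$ and the ranges in Theorems 2 and 3. In these ranges, equally spaced bands are the worst case to leading order, and random delays are asymptotically optimal.

Three questions remain open. The first is whether (7) holds for $N\ge2$ when $3Nd>\log\kappa$, where adjacent bands can merge into a better localized signal. The second concerns composite $L$, for which a block sum can vanish on whole residue classes. The third is the exact exponent at the minimal count $p=2Nd$.

## References

[1] P. Feng and Y. Bresler, "Spectrum-blind minimum-rate sampling and reconstruction of multiband signals," *Proc. ICASSP*, 1996.

[2] M. Mishali and Y. C. Eldar, "Blind multiband signal reconstruction: Compressed sensing for analog signals," *IEEE Trans. Signal Process.*, vol. 57, 2009.

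[3] Z. Song, J. Yang, H. Zhang, and Y. Gao, "Approaching sub-Nyquist boundary: Optimized compressed spectrum sensing based on multicoset sampler for multiband signal," *IEEE Trans. Signal Process.*, vol. 70, 2022.

[4] D. Xiao, J. Wang, and Y. Lin, "Boundary multiple measurement vectors for multi-coset sampler."

[5] D. Xiao and J. Wang, "Sub-Nyquist sampling for reaching theoretical minimal sampling rate boundary," arXiv:2604.24434.

[6] R. Venkataramani and Y. Bresler, "Optimal sub-Nyquist nonuniform sampling and reconstruction for multiband signals," *IEEE Trans. Signal Process.*, vol. 49, 2001.

[7] L. Berman and A. Feuer, "Robust patterns in recurrent sampling of multiband signals," *IEEE Trans. Signal Process.*, vol. 56, 2008.

[8] J. Antezana, D. Carbajal, and J. L. Romero, "Random periodic sampling patterns for shift-invariant spaces," arXiv:2305.15261.

[9] X. Huang, "Redundancy in exponential sampling on nonspectral sets," arXiv:2612.28816.

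[10] W. Li and W. Liao, "Stable super-resolution limit and smallest singular value of restricted Fourier matrices," arXiv:1709.03146.

[11] I. Haviv and O. Regev, "The restricted isometry property of subsampled Fourier matrices," arXiv:1507.01768.

[12] F. L. Nazarov, "Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type," *St. Petersburg Math. J.*, vol. 5, 1994.

[13] T. Tao and V. Vu, "Inverse Littlewood–Offord theorems and the condition number of random discrete matrices," *Ann. of Math.*, vol. 169, 2009.

[14] F. L. Nazarov, "Complete version of Turán's lemma for trigonometric polynomials on the unit circumference," *Oper. Theory Adv. Appl.*, vol. 113, 2000.

[15] S. Akhtari and J. D. Vaaler, "Lower bounds for Mahler measure that depend on the number of monomials," *Int. J. Number Theory*, vol. 15, 2019.

[16] V. N. Vapnik and A. Ya. Chervonenkis, "On the uniform convergence of relative frequencies of events to their probabilities," *Theory Probab. Appl.*, vol. 16, 1971.

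[17] H. E. Warren, "Lower bounds for approximation by nonlinear manifolds," *Trans. Amer. Math. Soc.*, vol. 133, 1968.

[18] C. L. Dolph, "A current distribution for broadside arrays which optimizes the relationship between beam width and side-lobe level," *Proc. IRE*, vol. 34, 1946.

[19] V. N. Dubinin, "Conformal mappings and inequalities for algebraic polynomials," *St. Petersburg Math. J.*, vol. 13, 2002.

## Supplementary

### A. Proof of Theorem 1

Identify $\mathbf v$ with the polynomial $v(z)=\sum v_mz^m$. Then $(\mathbf A\mathbf v)_j=v(z_j)$, where $z_j=e(c_j/L)$. If $\deg u<d$, $|w|=1$ and $d\le\xi\le L/K$, the polynomial
$$v(z)=u(z)(z^\xi-w)^{K-1} \tag{12}$$
has degree below $L$ and is supported on $K$ disjoint blocks. Moreover, $\|v\|_2\ge\|u\|_2$.

To prove (5), put $n=d-1$ and $x=\log\kappa+\frac12\log d+2K$. For $n\ge1$ we use the Dolph–Chebyshev window [18]. Let $\lambda=\cosh(x/n)$ and let $T_n$ be the Chebyshev polynomial. For any $s_0$, there is a polynomial $u$ of degree $n$ with
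$$|u(e(s))|=|T_n(\lambda\cos\pi(s-s_0))| .$$
Its peak is $\cosh x$, so $\|u\|_2\ge e^x/(2\sqrt d)$.

The function $G(y)=\int_0^1\log|2y-2\cos\pi t|\,dt$ vanishes on $[-1,1]$ and equals $\operatorname{arccosh}|y|$ for other real $y$. Hence $|T_n(y)|\le e^{nG(y)}$. Exchanging the two integrals gives $\int_0^1G(\lambda\cos\pi s)\,ds=\log\lambda$. By averaging over $s_0$, we can therefore choose $u$ and numbers $g_j\ge0$ with
$$|u(z_j)|\le e^{g_j},\qquad\sum_jg_j\le p\,\Phi_n(x).$$
For $n=0$, take $u=e^x$ and $g_j=x$.

Let $Q_j=\lceil e^{g_j/(K-1)}\rceil\le2e^{g_j/(K-1)}$. If (5) fails, then $\prod_jQ_j\le L/(Kd)$. Dirichlet's box principle gives a multiple $\xi$ of $d$ with $d\le\xi\le L/K$ and $\langle\xi c_j/L\rangle\le1/Q_j$ for all $j$. Taking $w=1$ in (12), we get $|v(z_j)|\le(2\pi)^{K-1}$. Thus
$$\kappa(\mathbf A)\ge\frac{\kappa e^{2K}}{2(2\pi)^{K-1}}>\kappa,$$
a contradiction.

To prove (6), take $u(z)=\prod_{j<d}(z-z_j)$ and $Q=\lfloor(L/(Kd))^{1/(p-d)}\rfloor$. The box principle gives a multiple $\xi$ of $d$ in $[d,L/K]$ with $\langle\xi(c_j-c_p)/L\rangle\le1/Q$ for $d\le j<p$. With $w=z_p^\xi$, every sample of (12) has modulus at most $\sqrt d\,\|u\|_2(2\pi/Q)^{K-1}$. ∎

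### B. Proof of Lemma 1

i) A tuple of rank $r$ satisfies $k-1-r$ linearly independent relations. These relations and their right-hand sides can be chosen in at most $(2KH+1)^{K^2}$ ways. Some maximal minor of the system is nonzero. Its modulus is at most $K!(KH)^K<L$, so it is invertible modulo $L$. Each system thus has at most $L^r$ solutions.

ii) Let
$$\psi(x)=\Big(\frac{\sin\pi Hx}{H\sin\pi x}\Big)^{2K}.$$
This trigonometric polynomial has degree $K(H-1)$, and its coefficients are nonnegative and sum to one. Since $\psi\ge0$, the constant coefficient is the largest, so it is at least $1/(2KH)$.

Expand the average
$$\frac1L\sum_{\nu\in\mathbb Z_L}\psi(\nu/L)\prod_{a\ge1}\psi(\nu\xi_a/L-\theta_a).$$
Only terms indexed by relations $\mathbf m$ survive, and for these $e(-\mathbf m\cdot\theta)=1$. All surviving terms are thus nonnegative, and the average is at least $(2KH)^{-K}$.

As $\psi\le1$, there is a $\nu$ for which every factor is at least $(2KH)^{-K}$. The bound $\psi(x)\le(2H\langle x\rangle)^{-2K}$ now gives the claim.

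iii) Take a matrix whose columns form a basis of $V(\xi)$, and choose $r$ rows with the largest absolute determinant. Change the basis so that these rows form the identity. By Cramer's rule, all entries then have modulus at most one. Let $\theta$ be the sum of the columns. ∎

### C. Proof of Lemma 2

First fix $P$, and let $c$ be uniform on $\mathbb Z_L$. We claim that
$$\mathbb E\,\frac{1+|P^\flat(c)|}{1+|P(c)|}\le Ch. \tag{13}$$
Define
$$F_c(t)=\sum_a e(\ell_at)\,e(\xi_ac/L)\,u_a(e(c/L)).$$
For $t\in[0,1]$, apply Lemma 1 ii) to $-t\theta$ and call the result $\nu_t$. For all $c$,
$$|P(c+\nu_t)-e(-t)F_c(t)|\le1,\qquad\Big|P^\flat(c+\nu_t)-\frac{e(-t)}{2\pi\mathrm i}F_c'(t)\Big|\le1,$$
because both errors are at most $2\pi Kd\,e^{2h}\sqrt{K/H}$. For each $t$, the variable $c+\nu_t$ is again uniform. Averaging over $t$, we see that the left side of (13) is at most
$$4\,\mathbb E\int_0^1\frac{1+|F_c'(t)|}{1+|F_c(t)|}\,dt .$$

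Let $f$ be the real or imaginary part of $F_c$, and let $y\in\mathbb R$. The function $f-y$ has at most $2K+1$ frequencies, all in $[-K,K]$. It therefore solves a monic linear differential equation of order $2K+1$ with coefficients bounded in terms of $K$.

Suppose that $f-y$ has $2K+1$ zeros in an interval of length $\tau\le1$. By Rolle's theorem, $f-y$ and its derivatives of order at most $2K$ are bounded there by $\tau\sup|f^{(2K+1)}|$. If $\tau$ is small in terms of $K$, the equation then forces $f-y\equiv0$. So a nonconstant $f$ takes each value at most $C$ times on $[0,1]$.

Since $|f|\le e^{2h}$, a change of variables gives
$$\int_0^1\frac{|f'|}{1+|f|}\le C\int_{-e^{2h}}^{e^{2h}}\frac{dy}{1+|y|}\le Ch .$$
Adding the bounds for the real and imaginary parts proves (13).

By independence of the delays and Markov's inequality,
$$\Pr\big\{\mu(P^\flat)-\mu(P)>p\log(Ch)+x\big\}\le e^{-x}. \tag{14}$$

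Now round the real and imaginary parts of all coefficients toward zero, to multiples of $1/(2K^2d)$. This changes $P$ and $P^\flat$ by at most one at every point. Hence each value of $\mu$ changes by at most $p\log2$.

For each $\xi$ there are at most $e^{Cdh}$ rounded sums, and at most $e^{Ch}L^r$ tuples have rank $r$. A union bound in (14), with $x=r\log L+C'dh$ and $C'$ large, completes the proof. ∎

### D. Proof of Lemma 3

Let $Q=\lceil e^{3h}\rceil$. Dirichlet's principle gives $1\le\nu\le Q^K$ with $\langle\nu\xi_a/L\rangle\le1/Q$ for all $a$. For $k=1$ take $\nu=1$.

Since $L>dQ^{K+1}$, each $\nu m$ with $m\in\Omega(\xi)$ is congruent modulo $L$ to an integer $n_m$ with $|n_m|\le2L/Q$. As $L$ is prime, these integers are distinct, and $c=\nu\lfloor Ls\rfloor$ is uniform modulo $L$. Finally,
$$|e(mc/L)-e(n_ms)|\le2\pi|n_m|/L\le4\pi/Q\le e^{-2h}.\qquad∎$$

### E. Proof of Lemma 4

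Put $\delta=e^{-\eta h}$ and $n=|\Omega(\xi)|\le Kd$. For each fixed $U$ with $\|\mathbf b\|_2=1$, Lemma 3 and (2) give
$$\Pr\{|U(c)|\le\sqrt\delta\}\le q:=Ce^{-\eta h/(2Kd)} .$$

We use the determinant potential familiar from online learning. Fix $t$ indices, which can be done in at most $2^p$ ways. Scan them in order while keeping a list $J$, initially empty.

Before looking at $c_j$, choose a unit-norm $U$ with $|U(c_i)|\le\delta$ for all $i\in J$. Stop if there is none. Add $j$ to $J$ if $|U(c_j)|>\sqrt\delta$, and otherwise skip it. Given the past, an index is skipped with probability at most $q$.

Consider the Hermitian form $\delta^2\|\mathbf b\|_2^2+\sum_{i\in J}|U(c_i)|^2$ in $\mathbf b$. While $|J|<3n$, its value at the chosen vector is at most $3n\delta^2$. By the rank-one update formula, each addition to $J$ multiplies its determinant by at least $1/(3n\delta)$.

If $|J|$ reached $3n$, bounding the determinant by the trace would give
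$$\delta^{2n}(3n\delta)^{-3n}\le(4n)^n .$$
This says $\delta^{-1}\le108n^4$, which is false for large $h$. Hence $|J|<3n$ throughout.

If some nonzero $U$ is small at all $t$ indices, the scan never stops. It then skips at least $t-3Kd$ indices, which has probability at most $2^tq^{t-3Kd}$. Summing over the choices of indices proves the lemma. ∎

### F. Proof of Lemma 5

The argument is Pick's bounded form of Koebe's theorem. Conformal maps are applied to polynomial inequalities in a similar way in [19].

By the Fejér–Riesz theorem, $1+|u|^2=|F|^2$ on the unit circle, where $F$ is a polynomial of degree at most $d$ with no zeros in the closed disc. By the minimum principle, $|F|\ge1$ in the disc.

Put $\varphi(z)=zF(z)^{-2/d}$. Since $\operatorname{Re}\frac z{z-\zeta}<\frac12$ for $|z|<|\zeta|$, we have
$$\operatorname{Re}\frac{z\varphi'(z)}{\varphi(z)}=1-\frac2d\sum_{F(\zeta)=0}\operatorname{Re}\frac z{z-\zeta}>0$$
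on a slightly larger disc. So $\varphi$ is starlike, and hence univalent, there. It also maps the open unit disc into itself.

Choose $|z_0|=1$ with $|F(z_0)|\ge e^x$. After multiplying $\varphi$ by a unimodular constant, $\varphi(z_0)=-\tau$ with $0<\tau\le e^{-2x/d}$. By univalence, $\varphi$ omits this value on the open unit disc. The univalent function $\varphi/(1-\varphi)^2$ therefore omits $-\tau/(1+\tau)^2$. Koebe's one-quarter theorem gives
$$|F(0)|^{-2/d}=|\varphi'(0)|\le\frac{4\tau}{(1+\tau)^2}\le\cosh^{-2}(x/d).$$
Consequently,
$$\int_0^1\log(1+|u(e(s))|)\,ds\ge\int_0^1\log|F(e(s))|\,ds=\log|F(0)|\ge\Phi_d(x).\qquad∎$$
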